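\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kd}{\mathcal{K}_d}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lap}{\lessapprox}
\newcommand{\gap}{\gtrapprox}

\title{The average-case complexity of first order algorithms\\ for linear and quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many matrix-vector products are needed to solve a large random convex quadratic program. The problem has box constraints, a proportional number of Gaussian equality or inequality constraints, a Gaussian linear cost, and a possibly singular Wishart Hessian of magnitude $\sigma\in[0,1]$. We show that an inexact augmented Lagrangian method with fast gradient inner iterations finds an $\epsilon$-primal solution after $O\big(\sigma^{-1}\log(1+\sigma\epsilon^{-1/3})\big)$ products, with probability tending to one as the dimension grows. We also prove a matching lower bound for all adaptive randomized algorithms that access the matrices through such products. Thus random quadratic programs with fixed $\sigma>0$ have complexity $\Theta(\log(1/\epsilon))$, even without strong convexity. Random linear programs have complexity $\Theta(\epsilon^{-1/3})$, whereas the worst-case estimate is $O(1/\epsilon)$. Both bounds rest on a cubic growth law for the Lagrangian, whose constants do not depend on the dimension.

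\medskip\noindent\textbf{Keywords:} convex quadratic programming, linear programming, augmented Lagrangian, first order algorithms, average-case complexity, lower bounds.
\end{abstract}

\section{Introduction}

First order solvers for linear programs (LP) and convex quadratic programs (QP) are used in embedded control and in very large models because they never factor a matrix. Their running time is essentially the number of matrix-vector products they perform. For the solver DuQuad, Necoara and Patrascu \cite{NP} proved that $O(1/\epsilon)$ products give an $\epsilon$-primal solution of any convex QP over a box. They tested the solver on random problems and found that the iteration counts changed little from one instance to another, or with the dimension. This raises a question that their estimate does not answer: how many products does a typical problem really need? Three lines of work bear on it.

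\smallskip\noindent\textit{Worst-case analyses} give $O(1/\epsilon)$ for inexact augmented Lagrangian methods, and roughly $O(1/\sqrt\epsilon)$ under strong convexity \cite{NP,Xu,SGW}. These orders are optimal for deterministic first order methods \cite{OX}. For matrix games with a simplex constraint the deterministic complexity is $\epsilon^{-2/3}$, up to logarithms \cite{KOS,KS}, and for linear systems the matrix-vector complexity is settled in \cite{DEM}. The lower bounds in these papers use specially designed matrices.

\smallskip\noindent\textit{Error bound analyses} show that restarted primal-dual methods converge linearly on LP and convex QP \cite{AHLL,LY}. The rate involves a Hoffman-type constant of the instance, which may deteriorate with the dimension. For random LPs, Xiong \cite{Xiong} obtained high-probability iteration bounds that are polynomial in the dimension.

\smallskip\noindent\textit{Average-case analyses} are classical for the simplex method \cite{Bor}. For first order methods, sharp average rates are known for unconstrained quadratic problems \cite{PS,PMPP}. There the iterates are polynomials in a random matrix and the spectrum determines the answer. Projections destroy this structure. We know of no earlier matching upper and lower average-case bounds for LP, or for QP with inequality constraints.

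\smallskip\noindent\textit{Contributions}. We obtain such bounds for the problem class of \cite{NP} with independent Gaussian data. No solution is planted, and the Hessian, of magnitude $\sigma\in[0,1]$, may be singular. For each small accuracy $\epsilon$, as the dimension tends to infinity, the number of products that is necessary and sufficient is
\[
\Theta\left(\frac1\sigma\log\big(1+\sigma\epsilon^{-1/3}\big)\right),
\]
with constants independent of $\epsilon$ and $\sigma$ (Theorems \ref{th:upper} and \ref{th:lower}). The complexity is $\Theta(\epsilon^{-1/3})$ as long as $\epsilon\ge\sigma^3$, which includes LP, and it is logarithmic below this accuracy. The upper bound is attained with the ingredients of \cite{NP}: an augmented Lagrangian, warm-started fast gradient steps and coordinatewise projections. The lower bound allows unlimited computation between products.

Several tools are borrowed. Restarting under a growth condition goes back to \cite{NN}. Conditioning a Gaussian matrix on earlier products is the method of \cite{Bol,BM1}, and was used for query lower bounds in \cite{SER}. Our reference point comes from an approximate message passing iteration, used as a proof device as in \cite{BM2}. Identity \eqref{eq:star} has the form of the auxiliary problem in Gaussian min-max comparisons \cite{Gor,TOH}. The recursion in our lower bound is modeled on \cite{CMW,MW}, which bound the error in estimating a planted signal by first order methods with Lipschitz updates. A cubic law for near-optimal solutions was predicted for some random combinatorial problems in \cite{AP}. The new ingredients here are the primal and dual growth inequalities of Theorem \ref{th:growth}, a penalty schedule that exploits them without logarithmic loss, and a lower bound on the optimization error of arbitrary algorithms.

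\smallskip\noindent\textit{Contents}. Section \ref{sec:pf} defines the random problem and the cost model. Section \ref{sec:alg} gives the algorithm. Section \ref{sec:growth} proves the growth law, and Section \ref{sec:total} derives the two complexity bounds.

\smallskip\noindent\textit{Notation}. The number of variables is $n$. For vectors of any length we use the \emph{normalized} scalar product $\ip xy=x^Ty/n$ and $\|x\|=\ip xx^{1/2}$. Gradients and distances refer to it. Projections $[x]_X$ and spectral norms are unaffected by the normalization. Scalar functions act on vectors coordinatewise, $N$ is a standard normal variable, and w.h.p.\ means with probability tending to one. We put
\[
T_\sigma(x)=\int_0^x\frac{dt}{1+\sigma t}=\frac{\log(1+\sigma x)}{\sigma},\qquad T_0(x)=x .
\]
By concavity, $T_\sigma(Cx)\le CT_\sigma(x)$ for $C\ge1$.

\section{Problem formulation}\label{sec:pf}

We study
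\begin{equation}\label{eq:qp}
F^*=\min_{u\in U}\Big\{F(u)=\tfrac12\ip u{Qu}+\ip qu\;:\;Gu+g\in\K\Big\},\qquad U=[-1,1]^n,
\end{equation}
with $\K=\{0\}$ or $\K=\R^p_-$. The multipliers range over $\Kd=\R^p$ or $\Kd=\R^p_+$, respectively. The Hessian is $Q=\sigma W^TW$ with $0\le\sigma\le1$. The matrices $G\in\R^{p\times n}$ and $W\in\R^{m\times n}$ have $\mathcal N(0,1/n)$ entries, $q$ has $\mathcal N(0,1)$ entries, and $g$ has $\mathcal N(0,\tau^2)$ entries. All entries are independent. We let $n\to\infty$ with $p/n\to\alpha>0$ and $m/n\to\omega>0$. So $Q$ is singular if $\omega<1$, and \eqref{eq:qp} is an LP if $\sigma=0$.

Put $\bar\alpha=\alpha$ for equalities and $\bar\alpha=\alpha/2$ for inequalities. Let $r(t)=\E\min\{N^2/t^2,1\}$. Throughout we assume
\begin{equation}\label{eq:ass}
\bar\alpha<1,\qquad \tau^2<\tau_c^2:=\frac{\bar\alpha}{t_0^2}-r(t_0),\qquad\text{where }\ \Prob(|N|\le t_0)=\bar\alpha .
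\end{equation}
The Gaussian Poincar\'e inequality, which is strict for nonlinear functions, gives $\tau_c^2>0$. The letters $c,C$ denote positive constants that may change from line to line. They depend on $\alpha,\omega,\tau$ and the type of $\K$, but never on $n$, $\sigma$ or $\epsilon$.

Write $A=\binom GW$ and $\bar g=\binom g0$. By the standard bound on the norm of a Gaussian matrix, $\|A\|^2\le B:=(2+\sqrt{\alpha+\omega})^2$ w.h.p. The Lagrangian is
\[
\Lag(u,\lambda)=F(u)+\ip\lambda{Gu+g}.
\]
Condition \eqref{eq:ass} guarantees feasibility with a margin.

\begin{lemma}\label{lem:feas}
W.h.p.\ problem \eqref{eq:qp} is feasible and has an optimal multiplier with $\|\lambda^*\|\le C$.
\end{lemma}

\begin{proof}
We use Gordon's inequality \cite{Gor}. Let $S_1,S_2$ be compact subsets of spheres of radii $1$ and $\varrho$, in the unnormalized Euclidean norm. Let $Z$ be a standard Gaussian matrix, and let $\mathsf w(S)=\E\max_{x\in S}z^Tx$ for a standard Gaussian vector $z$. Then
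\[
\E\min_{y\in S_1}\max_{x\in S_2}y^TZx\ge \mathsf w(S_2)-\varrho\,\mathsf w(S_1).
\]
Write $g=\tau g'$ with $g'$ standard Gaussian, and take $Z=-[\sqrt n\,G,\ g']$. Let $S_1$ be the unit vectors of $\Kd$, and let $S_2=\{(u/\sqrt n,\tau):u\in U,\ \|u\|^2=r(t_0)\}$. Then $\varrho^2=r(t_0)+\tau^2$ and $\mathsf w(S_1)\le(\sqrt{\bar\alpha}+o(1))\sqrt n$. The choice $u=[z/t]_U$, with $t$ adjusted to give the required norm, has $t\to t_0$ and shows $\mathsf w(S_2)\ge(\bar\alpha/t_0-o(1))\sqrt n$.

By \eqref{eq:ass} the expected min-max is at least $c\sqrt n$. It is a $\varrho$-Lipschitz function of $Z$, so its variance is bounded. Hence w.h.p.
\[
\min_{u\in U}\ip\lambda{Gu+g}\le-c\|\lambda\|\qquad\forall\lambda\in\Kd .
\]
Feasibility follows by separation, and a multiplier exists because the constraints are polyhedral. Finally, $F^*=\min_U\Lag(\cdot,\lambda^*)\le\max_UF-c\|\lambda^*\|$, and $|F|\le C$ on $U$ w.h.p.
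\end{proof}

As in \cite{NP}, a point $u\in U$ is an \emph{$\epsilon$-primal solution} if
\[
|F(u)-F^*|\le\epsilon\qquad\text{and}\qquad\dist_\K(Gu+g)\le\epsilon .
\]
With our normalization, $\|Q\|$, $\|G\|$, $\|\lambda^*\|$ and the diameter of $U$ are bounded. The general estimate of \cite{NP} is therefore $O(1/\epsilon)$ on these instances.

\subsection{First order methods}

A \emph{method with $T$ rounds} knows $q$, $g$ and all the parameters. In each round it chooses a vector $v$ and receives $Av$, and then chooses a vector $y$ and receives $A^Ty$. At the end it outputs a point of $U$. Every choice is an arbitrary measurable function of the information received so far and of independent random variables. These functions may depend on $n$, but $T$ does not. A product with any of $Q$, $G$, $G^T$ fits in one round. A lower bound on rounds is therefore also a lower bound on products.

\section{An inexact augmented Lagrangian method}\label{sec:alg}

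For $\lambda_0\in\Kd$ and $\rho\ge1$, the augmented Lagrangian is
\[
\Psi(u)=\max_{\lambda\in\Kd}\Big\{\Lag(u,\lambda)-\frac1{2\rho}\|\lambda-\lambda_0\|^2\Big\}.
\]
The maximizer is $\lambda(u)=[\lambda_0+\rho(Gu+g)]_{\Kd}$. The gradient $\nabla\Psi(u)=Qu+q+G^T\lambda(u)$ is Lipschitz with constant $L=2B\rho$ when $\|A\|^2\le B$. One outer iteration applies $k$ fast gradient steps \cite{BT} to $\Psi$. It returns the last primal iterate and an average of the multiplier estimates.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\centerline{\textbf{Algorithm AL}$(u_0,\lambda_0,\gamma,k)$}
\smallskip
Set $\rho=\gamma k$, $L=2B\rho$, $x^0=y^1=u_0$ and $\theta_1=1$. For $j=1,\dots,k$:
\begin{enumerate}
\item $x^j=[y^j-\frac1L\nabla\Psi(y^j)]_U$,
\item $\theta_{j+1}=\frac12\big(1+\sqrt{1+4\theta_j^2}\big)$ and $y^{j+1}=x^j+\frac{\theta_j-1}{\theta_{j+1}}(x^j-x^{j-1})$.
\end{enumerate}
Return $u_+=x^k$ and $\lambda_+=\theta_k^{-2}\sum_{j=1}^k\theta_j\lambda(y^j)$.}}
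\end{center}

Each inner step uses three products. The following estimate is standard \cite{Nes,Tse}, and we include its short proof.

\begin{lemma}\label{lem:stage}
If $\|A\|^2\le B$ and $\gamma\ge1$, then for all $u\in U$ and $\lambda\in\Kd$,
\begin{equation}\label{eq:stage}
\Lag(u_+,\lambda)-\Lag(u,\lambda_+)\le\frac{4B\gamma}{k}\|u-u_0\|^2+\frac{\|\lambda-\lambda_0\|^2-\|\lambda_+-\lambda_0\|^2}{2\gamma k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $l_j\le\Psi$ be the linearization of $\Psi$ at $y^j$. The projected gradient step satisfies
\[
\Psi(x^j)\le l_j(v)+\tfrac L2\|v-y^j\|^2-\tfrac L2\|v-x^j\|^2\qquad\forall v\in U.
\]
Take $v=(1-1/\theta_j)x^{j-1}+u/\theta_j$. With $\theta_0=0$, $z^0=u_0$ and $z^j=\theta_jx^j-(\theta_j-1)x^{j-1}$, this gives
\[
\theta_j^2\Psi(x^j)\le\theta_{j-1}^2\Psi(x^{j-1})+\theta_jl_j(u)+\tfrac L2\|u-z^{j-1}\|^2-\tfrac L2\|u-z^j\|^2 .
\]
Convexity of $F$ gives $l_j(u)\le\Lag(u,\lambda(y^j))-\|\lambda(y^j)-\lambda_0\|^2/(2\rho)$. Sum over $j$ and divide by $\sum_j\theta_j=\theta_k^2\ge k^2/4$. Then apply Jensen's inequality on the right and the definition of $\Psi(x^k)$ on the left.
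\end{proof}

\subsection{How to choose the penalty and the number of inner steps}

The schedule has two phases and one sufficiently large constant $C_0\ge2$. The first phase halves the primal and dual errors at each outer iteration. For an LP it reaches errors $\delta$ in $O(1/\delta)$ steps, but it only guarantees a constraint violation of order $\delta^2$. The second phase freezes the multiplier and lowers the violation to order $\delta^3$. Its inner loops become geometrically shorter as the penalty grows.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\centerline{\textbf{Algorithm RAL}$(\epsilon)$}
\smallskip
Let $I\ge1$ be the least integer for which $\delta=2^{-I}$ satisfies $E:=\delta(\sigma+\delta)^2\le\epsilon/C_0$. Set $u_0=0$ and $\lambda_0=0$.
\begin{enumerate}
\item For $i=0,\dots,I-1$, let
$(u_{i+1},\lambda_{i+1})=\textbf{AL}\big(u_i,\lambda_i,1,\lceil C_0/(\sigma+2^{-i})\rceil\big)$.
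\item Set $\hat u_0=u_I$ and $b_i=4^i(\sigma+\delta)$. For $i=0,1,\dots$, while $b_i<1$, let $\hat u_{i+1}$ be the primal output of
$\textbf{AL}\big(\hat u_i,\lambda_I,b_i^3/E,\lceil C_02^i/b_i\rceil\big)$.
\end{enumerate}
Return the last $\hat u_i$.}}
\end{center}

Since $E\le b_0^3$, every call has $\gamma\ge1$.

\section{How the Lagrangian grows on a random instance}\label{sec:growth}

The reason for a cubic law is simple. Moving a distance $a$ from the solution changes the status of a fraction of order $a$ of the bounds, and each change costs order $a^2$. The difficulty is that an algorithm chooses its direction after looking at the matrix. We handle this by expressing everything it can see through independent Gaussian vectors.

Fix a method. For the analysis only, we append to its rounds $J+1$ rounds that build a reference point, and then at most two test rounds. For random quantities we write $a\lap b$ if
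\[
\lim_{J\to\infty}\limsup_{n\to\infty}\Prob(a>b+\eta)=0\qquad\forall\eta>0 .
\]
This symbol hides a vanishing additive error and no constant factor. We write $a\approx b$ if $|a-b|\lap0$, or $\|a-b\|\lap0$ for vectors. From now on w.h.p.\ refers to the same iterated limit. For events that do not involve the appended rounds it has the usual meaning. A random vector is \emph{bounded} if w.h.p.\ its norm is at most a number independent of $n$ and $J$.

\subsection{What do the matrix-vector products reveal?}

By Gram--Schmidt we may assume that the right queries $v_1,v_2,\dots$ are orthonormal, and likewise the left queries $y_1,y_2,\dots$. A redundant query is replaced by any new direction. Let $\V_t$ and $\Y_t$ be the spans after $t$ rounds, and $\V,\Y$ the final spans. Let $\Pi$ denote orthogonal projection. Using fresh standard Gaussian vectors $\zeta_t',\xi_t'$, define
\[
\zeta_t=\Pi_{\Y_{t-1}^\perp}Av_t+\Pi_{\Y_{t-1}}\zeta_t',\qquad
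\xi_t=\Pi_{\V_t^\perp}A^Ty_t+\Pi_{\V_t}\xi_t' .
\]
For $u\in\V$ and $\mu\in\Y$ put
\[
\zeta(u)=\sum_t\ip u{v_t}\zeta_t,\qquad \xi(\mu)=\sum_t\ip\mu{y_t}\xi_t,\qquad
Y(u)=\bar g+\zeta(u),\qquad X(\mu)=-q-\xi(\mu).
\]
These vectors are available as soon as $u$ or $\mu$ has been queried, and later rounds do not change them. The adjoint maps are $\zeta^*(y)=\sum_t\ip{\zeta_t}yv_t$ and $\xi^*(v)=\sum_t\ip{\xi_t}vy_t$.

\begin{lemma}\label{lem:innov}
Each of $\zeta_1,\xi_1,\zeta_2,\xi_2,\dots$ is standard Gaussian and independent of everything observed or chosen before it. Moreover, the following hold for any fixed number of bounded random vectors $u,u^i\in\V$ and $\mu,\mu^i\in\Y$.
\begin{enumerate}
\item[(a)] $Au\approx\zeta(u)+\xi^*(u)$ and $A^T\mu\approx\xi(\mu)+\zeta^*(\mu)$.
\item[(b)] The empirical law of the coordinates of $(q,\xi(\mu^1),\xi(\mu^2),\dots)$ is at Wasserstein-2 distance $\approx0$ from a centered Gaussian law. Under this law the first component is standard and independent of the others, which have covariances $\ip{\mu^i}{\mu^j}$. The analogous statement holds for $(\bar g,\zeta(u^1),\zeta(u^2),\dots)$ on each of the two blocks of rows.
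\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the current spans are $\V'$ and $\Y'$. Given the past, the block $\Pi_{\Y'^\perp}A\Pi_{\V'^\perp}$ is distributed as the same block of a fresh Gaussian matrix. This follows by induction: in orthonormal bases determined by the past, each query reveals one column or one row of the block and leaves the rest independent. This proves the first claim.

For $s<t$ we have $\ip{y_s}{Av_t}=\ip{\xi_s}{v_t}$, since $v_t\perp\V_s$. For $s\le t$ we have $\ip{y_t}{Av_s}=\ip{y_t}{\zeta_s}$. Therefore
\[
Av_t=\zeta_t-\Pi_{\Y_{t-1}}\zeta_t+\sum_{s<t}\ip{\xi_s}{v_t}y_s,\qquad
A^Ty_t=\xi_t-\Pi_{\V_t}\xi_t+\sum_{s\le t}\ip{\zeta_s}{y_t}v_s .
\]
The two projections, and the terms missing from the two sums, involve scalar products of a Gaussian vector with an earlier unit vector. Each is $\mathcal N(0,1/n)$, and (a) follows.

The rows of $[q,\xi_1,\xi_2,\dots]$ are independent standard Gaussian vectors whose dimension does not depend on $n$. Their empirical law converges in Wasserstein-2 distance. Applying a bounded linear map, even a random one, proves (b). The other side is identical.
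\end{proof}

Part (b) lets us replace scalar products of Lipschitz coordinatewise functions by Gaussian expectations, weighted by $\alpha$ or $\omega$ on the two blocks of rows.

For any $w\in\R^m$ and $\mu=(\lambda,\sigma w)$, completing the square gives
\begin{equation}\label{eq:split}
\Lag(u,\lambda)=\Lambda_{\lambda,w}(u)+\tfrac\sigma2\|Wu-w\|^2,\qquad
\Lambda_{\lambda,w}(u):=\ip qu+\ip\mu{Au+\bar g}-\tfrac\sigma2\|w\|^2 .
\end{equation}
For bounded $u\in\V$ and $\mu\in\Y$, part (a) yields
\begin{equation}\label{eq:star}
\Lambda_{\lambda,w}(u)\approx-\ip{X(\mu)}u+\ip\mu{Y(u)}-\tfrac\sigma2\|w\|^2 .
\end{equation}

\subsection{A reference saddle point}

\begin{lemma}\label{lem:par}
For every $\sigma\in[0,1]$ there are $\beta,\chi,\nu,r,\ell\in[c,C]$ such that, with $\kappa=\sigma\chi/(1+\sigma\chi)$,
\[
f:=\Prob(\nu|N|\le\beta)=\beta\chi=\bar\alpha+\omega\kappa,\qquad r=r(\beta/\nu),\qquad
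\ell=\nu^2-1=\frac{\bar\alpha\tau^2+(\bar\alpha+\omega\kappa^2)r}{\chi^2}.
\]
\end{lemma}

\begin{proof}
Given $\kappa\in[0,1]$, put $f=\bar\alpha+\omega\kappa$. If $f<1$, let $t\ge t_0$ solve $\Prob(|N|\le t)=f$ and set
\[
h(\kappa)=f^2/t^2-(\bar\alpha+\omega\kappa^2)r(t)-\bar\alpha\tau^2 .
\]
If $f\ge1$, set $h(\kappa)=-\bar\alpha\tau^2$. Then $h$ is continuous, $h\le t_0^{-2}$, and $h(0)=\bar\alpha(\tau_c^2-\tau^2)>0$. So the equation $\chi^2=h(\sigma\chi/(1+\sigma\chi))$ has a root $\chi\in(0,1/t_0]$. Since $\kappa\le\chi$, continuity of $h$ at $0$ gives $\chi\ge c$ uniformly in $\sigma$. At the root, $f<1$ and $t_0\le t\le1/\chi$. Take $\beta=f/\chi$ and $\nu=\beta/t$. The identities follow by substitution.
\end{proof}

Define the scalar functions
\[
\phi(x)=[x/\beta]_{[-1,1]},\qquad S(x)=x-\beta\phi(x).
\]
If $S(x)\ne0$, then $\phi(x)=\operatorname{sign}S(x)=\operatorname{sign}x$. For $u\in\V$, split $Y(u)=(Y_G,Y_W)$ according to the two blocks of rows and define
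\[
\lambda[u]=\frac{[Y_G]_{\Kd}}\chi,\qquad w[u]=\frac{Y_W}{1+\sigma\chi},\qquad \mu[u]=(\lambda[u],\sigma w[u]).
\]
Lemma \ref{lem:innov}(b) gives the following for bounded $u,u'\in\V$:
\begin{gather}
\chi^2\|\mu[u]\|^2\approx\bar\alpha\tau^2+(\bar\alpha+\omega\kappa^2)\|u\|^2,\qquad \zeta^*(\mu[u])\approx\beta u,\label{eq:row1}\\
\ip{\mu[u]}{Y(u)}=\chi\|\mu[u]\|^2+\sigma\|w[u]\|^2\approx\bar\alpha\tau^2/\chi+\beta\|u\|^2,\label{eq:row2}\\
\|w[u]-w[u']\|\approx\frac{\sqrt\omega\,\|u-u'\|}{1+\sigma\chi},\qquad
c\|u-u'\|\lap\|\mu[u]-\mu[u']\|\lap C\|u-u'\|.\label{eq:row3}
\end{gather}
For inequality constraints we used $\max\{y,0\}=(y+|y|)/2$ and the orthogonality of odd and even functions of a centered Gaussian vector. The vector relation in \eqref{eq:row1} is obtained by testing against an arbitrary random unit vector of $\V$.

Also $\|X(\mu)-X(\mu')\|\approx\|\mu-\mu'\|$, and the operator norm of $\zeta$ is $\approx\sqrt{\alpha+\omega}$. Since $\E\phi'(\nu N)=\chi$, Gaussian integration by parts gives
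\begin{equation}\label{eq:col}
\|\mu\|^2\approx\ell\quad\Longrightarrow\quad\|\phi(X(\mu))\|^2\approx r,\qquad \xi^*(\phi(X(\mu)))\approx-\chi\mu .
\end{equation}

After the rounds of the method, query any $\mu^0$ with $\|\mu^0\|^2=\ell$. Then query, in turn,
\[
u^j=\phi(X(\mu^{j-1})),\qquad\mu^j=\mu[u^j],\qquad j=1,\dots,J .
\]
The reference point is $u^\circ=u^J\in U$ and $\mu^\circ=\mu^J$, with $\lambda^\circ=\lambda[u^\circ]\in\Kd$, $w^\circ=w[u^\circ]$ and $X^\circ=X(\mu^\circ)$.

\begin{lemma}\label{lem:ref}
We have $\|u^\circ\|^2\approx r$, $\|\mu^\circ\|^2\approx\ell$, $u^\circ\approx\phi(X^\circ)$ and $Wu^\circ\approx w^\circ$. Uniformly over $u\in U$ and over $\lambda$ in bounded subsets of $\Kd$,
\begin{align}
\Lag(u,\lambda^\circ)&\approx F^*+\ip{|S(X^\circ)|}{|\phi(X^\circ)-u|}+\tfrac\sigma2\|Wu-w^\circ\|^2\ \ge F^*,\label{eq:S1}\\
\Lag(u^\circ,\lambda)&\lap F^* .\label{eq:S2}
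\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:row1}, \eqref{eq:col} and induction, $\|u^j\|^2\to r$ and $\|\mu^j\|^2\to\ell$ in probability for each $j$, as $n\to\infty$.

Let $Z,Z'$ be centered jointly Gaussian variables with equal variances, and let $h$ be Lipschitz. Then
\[
\E(h(Z)-h(Z'))^2\le\E h'(Z)^2\cdot\E(Z-Z')^2 .
\]
To see this, expand $h$ in Hermite polynomials and use $1-\varrho^i\le i(1-\varrho)$, where $\varrho$ is the correlation. The inequality is strict if $h$ is not affine and $\varrho<1$.

For variances $\nu^2$ and $\E(Z-Z')^2=d$, put $\Gamma(d)=(\beta/\chi)\E(\phi(Z)-\phi(Z'))^2$. Since $\E\phi'(Z)^2=\chi/\beta$, we have $\Gamma(d)<d$ for $d>0$. The function $\Gamma$ is continuous, and it is increasing because $\phi$ is odd. On the rows, the same inequality gives the factor $(\bar\alpha+\omega\kappa^2)/\chi^2\le\beta/\chi$. Hence, as $n\to\infty$,
\[
\|\mu^{j+1}-\mu^j\|^2\le\Gamma(\|\mu^j-\mu^{j-1}\|^2)+o(1)
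\]
in probability. The iterates of $\Gamma$ starting from $4\ell$ decrease to $0$. So $\mu^J\approx\mu^{J-1}$, and $u^\circ\approx\phi(X^\circ)$.

Lemma \ref{lem:innov}(a), \eqref{eq:row1} and \eqref{eq:col} now give
\[
-q-A^T\mu^\circ\approx X^\circ-\beta u^\circ\approx S(X^\circ),\qquad Au^\circ+\bar g\approx Y(u^\circ)-\chi\mu^\circ .
\]
The second relation says that $Wu^\circ\approx w^\circ$, and that $Gu^\circ+g$ is close to the vector $[Y_G]_\K$, which lies in $\K$ and is orthogonal to $\lambda^\circ$. Expanding $\Lag$ around $(u^\circ,\lambda^\circ)$ proves \eqref{eq:S1} and \eqref{eq:S2} with $F^\circ=\Lag(u^\circ,\lambda^\circ)$ in place of $F^*$. Finally, by duality and Lemma \ref{lem:feas},
\[
F^\circ\lap\min_U\Lag(\cdot,\lambda^\circ)\le F^*\le\Lag(u^\circ,\lambda^*)\lap F^\circ .\qedhere
\]
\end{proof}

\subsection{Primal and dual growth}

The Lipschitz function
\[
H(x,x')=\min\{|S(x)|,\ |\phi(x)-\phi(x')|\}
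\]
is positive when a bound is strictly active for $x$ and is released for $x'$. The next lemma is the source of the exponent three.

\begin{lemma}\label{lem:cross}
If $\mu,\mu'\in\Y$ have norms at most $R$ w.h.p., then $\|H(X(\mu),X(\mu'))\|^2\gap c\|\mu-\mu'\|^3$, where $c$ depends also on $R$.
\end{lemma}

\begin{proof}
Let $d=\|\mu-\mu'\|\le2R$. By Lemma \ref{lem:innov}(b) it suffices to bound $\E H(X,X+D)^2$ for $X=N+Z$. Here $(Z,D)$ is a centered Gaussian pair independent of $N$, with $\E Z^2\le R^2$ and $\E D^2=d^2$.

With probability at least $\Prob(N\le-3)-\Prob(|N|>4)>0$ we have $D\le-3d$ and $|Z|\le4R$. Given such a pair, $X\in[\beta+d,\beta+2d]$ with probability at least $cd$. On this event $S(X)\ge d$ and $X+D\le\beta-d$, so $H\ge\min\{d,d/\beta,2\}\ge cd$.
\end{proof}

Call a vector \emph{observable} if it is a measurable function of the information available once the reference point has been built. Every iterate of the method is observable.

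\begin{theorem}\label{th:growth}
\begin{enumerate}
\item[(P)] Let $u\in U$ be observable, and let $a=\|u-u^\circ\|$. There is $\tilde\lambda\in\Kd$ with
\[
\|\tilde\lambda-\lambda^\circ\|\lap Ca,\qquad\Lag(u,\tilde\lambda)\gap F^*+ca^2(\sigma+a).
\]
\item[(D)] Let $\lambda\in\Kd$ be observable, with $b=\|\lambda-\lambda^\circ\|\le R$ w.h.p. There is $\tilde u\in U$ with
\[
\|\tilde u-u^\circ\|\lap Cb,\qquad\Lag(\tilde u,\lambda)\lap F^*-cb^2(\sigma+b).
\]
In (D) the constants depend also on $R$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (P)]
Query $u$, and then $\mu'=\mu[u]$. Write $\lambda'=\lambda[u]$, $w'=w[u]$ and $X'=X(\mu')$. By \eqref{eq:split}, \eqref{eq:star} and \eqref{eq:row2},
\begin{equation}\label{eq:P1}
\Lag(u,\lambda')\approx\frac{\bar\alpha\tau^2}{2\chi}+\frac\chi2\|\mu'\|^2-\Big(\ip{X'}u-\frac\beta2\|u\|^2\Big)+\frac\sigma2\|Wu-w'\|^2 .
\end{equation}
Let $\Phi(x)=\max_{|t|\le1}(xt-\beta t^2/2)$. By strong concavity,
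\[
xt-\tfrac\beta2t^2\le\Phi(x)-\tfrac\beta2(t-\phi(x))^2\qquad(|t|\le1),
\]
with equality at $t=\phi(x)$. Put $\Omega(l)=\E\Phi(\sqrt{1+l}\,N)-\chi l/2$. Its derivative is
\[
\Omega'(l)=\frac{\Prob(\sqrt{1+l}\,|N|\le\beta)}{2\beta}-\frac\chi2 .
\]
This is decreasing and vanishes at $l=\ell$, so $\Omega\le\Omega(\ell)$.

For $u=u^\circ$, relation \eqref{eq:P1} reads $F^*\approx\bar\alpha\tau^2/(2\chi)-\Omega(\ell)$. For general $u$ it therefore gives
\[
\Lag(u,\lambda')\gap F^*+\tfrac\beta2\|u-\phi(X')\|^2+\tfrac\sigma2\|Wu-w'\|^2 .
\]
Add this to \eqref{eq:S1}. For all real $x,x',t$,
\[
|S(x)|\,|\phi(x)-t|+\tfrac\beta2(t-\phi(x'))^2\ge cH(x,x')^2,
\]
because one of $|\phi(x)-t|$ and $|t-\phi(x')|$ is at least $H(x,x')/2$. With $\tilde\lambda=(\lambda'+\lambda^\circ)/2$ we obtain
\[
2\big(\Lag(u,\tilde\lambda)-F^*\big)\gap c\|H(X^\circ,X')\|^2+\tfrac\sigma4\|w'-w^\circ\|^2 .
\]
Both claims now follow from Lemma \ref{lem:cross} and \eqref{eq:row3}.
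\end{proof}

\begin{proof}[Proof of (D)]
Put $\mu=(\lambda,\sigma w^\circ)$, so that $\|\mu-\mu^\circ\|=b$. We first decrease the affine function $\Lambda=\Lambda_{\lambda,w^\circ}$ of \eqref{eq:split}, using two test points. Note that $\Lambda(u^\circ)\lap F^*$ by \eqref{eq:S2}.

\smallskip\noindent\emph{First test point.} Query $\mu$, and put $X=X(\mu)$ and $\nu_1=(1+\|\mu\|^2)^{1/2}$. Then query $u'=\phi(\nu X/\nu_1)$. Write $\mu'=\mu[u']$, $w'=w[u']$ and $e=\|\mu-\mu'\|$. The rescaling ensures $\|u'\|^2\approx r$. Hence $\|\mu'\|^2\approx\ell$ and $\|w'\|\approx\|w^\circ\|$. It follows that $|\nu_1-\nu|\lap\min\{b,e\}$ and $\|u'-u^\circ\|\lap Cb$.

Gaussian integration by parts gives $\ip X{u'}\approx\chi\nu\nu_1$. Since $\lambda\in\Kd$,
\[
\ip\mu{Y(u')}\le\chi\ip\mu{\mu'}+\sigma\ip{w^\circ}{w'} .
\]
At the reference point, \eqref{eq:star} and \eqref{eq:row2} give $F^*\approx-\chi\nu^2+\chi\ell+\frac\sigma2\|w^\circ\|^2=-\chi+\frac\sigma2\|w^\circ\|^2$. Applying \eqref{eq:star} to $u'$, we find
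\[
F^*-\Lambda(u')\gap\chi\big(\nu\nu_1-1-\ip\mu{\mu'}\big)+\tfrac\sigma2\|w'-w^\circ\|^2 .
\]
By Cauchy--Schwarz,
\[
(1+\|\mu\|^2)(1+\|\mu'\|^2)-(1+\ip\mu{\mu'})^2\ge e^2,
\]
so $\nu\nu_1-1-\ip\mu{\mu'}\gap e^2/(2\nu\nu_1)$. Also $b\le e+\|\mu'-\mu^\circ\|\lap e+C\|w'-w^\circ\|$ by \eqref{eq:row3}. Since $\sigma\le1$, we conclude that
\begin{equation}\label{eq:D1}
\Lambda(u')\lap F^*-c(e^2+\sigma b^2).
\end{equation}

\smallskip\noindent\emph{Second test point.} Let $s=-\nabla\Lambda=-q-A^T\mu$. By Lemma \ref{lem:innov}(a), $s\approx X-\zeta^*(\mu)$, and by \eqref{eq:row1}, $\zeta^*(\mu')\approx\beta u'$. Thus
\[
s-S(X)\approx\beta(\phi(X)-u')+\zeta^*(\mu'-\mu),\qquad\text{so}\qquad\|s-S(X)\|\lap Ce .
\]
Put $x=\operatorname{sign}(X)H(X,X^\circ)$ and $u''=\phi(X^\circ)+x$. Each coordinate of $u''$ lies between those of $\phi(X^\circ)$ and $\phi(X)$. Hence $u''\in U$ and $\|u''-u^\circ\|\lap Cb$. Moreover $\ip{S(X)}x\ge\|x\|^2$. Using Lemma \ref{lem:cross},
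\begin{equation}\label{eq:D2}
\Lambda(u'')\approx\Lambda(u^\circ)-\ip sx\lap F^*-\|x\|^2+Ce\|x\|\lap F^*-cb^3+Ce^2 .
\end{equation}

\smallskip\noindent\emph{Combination.} Let $\bar u$ be a convex combination of $u'$ and $u''$, with a constant weight on $u''$ so small that \eqref{eq:D1} absorbs the term $Ce^2$ of \eqref{eq:D2}. Then $\Lambda(\bar u)\lap F^*-cb^2(\sigma+b)$ and $\|\bar u-u^\circ\|\lap Cb$. For $\tilde u=u^\circ+t(\bar u-u^\circ)$ with $t\in(0,1]$, identity \eqref{eq:split} and $Wu^\circ\approx w^\circ$ give
\[
\Lag(\tilde u,\lambda)\lap F^*-tcb^2(\sigma+b)+Ct^2\sigma b^2 .
\]
A small constant $t$ finishes the proof.
\end{proof}

\section{Total computational complexity}\label{sec:total}

\begin{theorem}\label{th:upper}
Assume \eqref{eq:ass}. There are constants $C_0,C_1$, depending only on $\alpha,\omega,\tau$ and the type of $\K$, with the following property. For every $\sigma\in[0,1]$ and $\epsilon\in(0,1)$, Algorithm \textbf{RAL}$(\epsilon)$ uses at most $C_1T_\sigma(\epsilon^{-1/3})$ products with $Q$, $G$, $G^T$ and projections onto $U$, $\Kd$. Its output is an $\epsilon$-primal solution with probability tending to one as $n\to\infty$.
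\end{theorem}

\begin{proof}
The algorithm is a method whose number of rounds does not depend on $n$. All its iterates are bounded, since they arise from $q$ and $g$ by finitely many Lipschitz operations. We append the reference point to its rounds. Until the final count, the constants $c,C$ do not depend on $C_0$. Fix a constant $R\ge1$ with $\|\lambda^\circ\|\le R$ w.h.p.

\smallskip\noindent\emph{First phase.} We prove by induction that w.h.p.
\begin{equation}\label{eq:ph1}
z_i:=\max\{\|u_i-u^\circ\|,\|\lambda_i-\lambda^\circ\|\}\le R2^{-i},\qquad0\le i\le I .
\end{equation}
This is clear for $i=0$. Assume it for $i$, and apply \eqref{eq:stage} with $(u,\lambda)=(u^\circ,\lambda^\circ)$. The left side is $\gap0$ by Lemma \ref{lem:ref}. Hence $\|\lambda_{i+1}-\lambda_i\|^2\lap(8B+1)R^2$, and (D) applies to $\lambda_{i+1}$ with a constant radius.

Now apply \eqref{eq:stage} with the test points that Theorem \ref{th:growth} assigns to $u_{i+1}$ and $\lambda_{i+1}$. Writing $z=z_{i+1}$, we get
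\[
cz^2(\sigma+z)\lap\frac C{C_0}(\sigma+2^{-i})(z+R2^{-i})^2 .
\]
If $z\ge R2^{-i-1}$, the right side is at most $18Cz^2(\sigma+z)/C_0$. For large $C_0$ this is at most half of the left side, which is then bounded away from zero. So this event has vanishing probability, and \eqref{eq:ph1} follows.

\smallskip\noindent\emph{A merit function.} For $b>0$ define
\[
M_b(u)=\max\{\Lag(u,\lambda):\lambda\in\Kd,\ \|\lambda-\lambda^\circ\|\le b\}-F^* .
\]
The function $\Lag(u,\cdot)$ is affine, and $\Lag(u,\lambda^\circ)\gap F^*$. Hence, for $E'\ge0$ and bounded $\lambda\in\Kd$,
\begin{equation}\label{eq:extra}
M_b(u)\lap E'\quad\Longrightarrow\quad\Lag(u,\lambda)-F^*\lap E'\max\{1,\|\lambda-\lambda^\circ\|/b\}.
\end{equation}
Apply \eqref{eq:stage} to the last call of the first phase, with $u=u^\circ$. Together with \eqref{eq:S2} and \eqref{eq:ph1}, it gives $M_\delta(u_I)\lap\delta^2(\sigma+\delta)$ for large $C_0$. By \eqref{eq:extra}, $M_{b_0}(\hat u_0)\lap E$.

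\smallskip\noindent\emph{Second phase.} We prove by induction that
\begin{equation}\label{eq:ph2}
M_{b_i}(\hat u_i)\lap(2-2^{-i})E .
\end{equation}
Assume this for some $i$ with $b=b_i<1$. Let $a=\|\hat u_i-u^\circ\|$. From (P), \eqref{eq:extra} and $E\le b^3$ we get $ca^3\lap2b^3\max\{1,Ca/b\}$. Thus $a\lap Cb$.

Let $\lambda_+$ be the dual output of the call that produces $\hat u_{i+1}$. We claim that some $u\in U$ satisfies
\begin{equation}\label{eq:test}
\|u-\hat u_i\|\lap CE/b^2,\qquad\Lag(u,\lambda_+)\lap F^*+(2-2^{-i})E .
\end{equation}
If $\|\lambda_+-\lambda^\circ\|\le b$, take $u=\hat u_i$. Otherwise let $\lambda'$ be the point of the segment $[\lambda^\circ,\lambda_+]$ at distance $b$ from $\lambda^\circ$. It is observable, so (D) gives $\tilde u$ with $\|\tilde u-u^\circ\|\lap Cb$ and $\Lag(\tilde u,\lambda')\lap F^*-cb^3$. Take
\[
u=(1-t)\hat u_i+t\tilde u,\qquad t=\frac{2E}{2E+cb^3}.
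\]
Then $\|u-\hat u_i\|\lap Ctb\le CE/b^2$, and convexity gives $\Lag(u,\lambda')\lap F^*$. Since $\Lag(u,\lambda^\circ)\gap F^*$, affine extrapolation gives $\Lag(u,\lambda_+)\lap F^*$. This proves \eqref{eq:test}.

If $\|\lambda-\lambda^\circ\|\le4b$, then $\|\lambda-\lambda_I\|\le Cb$ by \eqref{eq:ph1}. For such $\lambda$ and the point $u$ of \eqref{eq:test}, with $\gamma=b^3/E$ and $k\ge C_02^i/b$, the right side of \eqref{eq:stage} is
\[
\lap\frac Ck\Big(\frac{\gamma E^2}{b^4}+\frac{b^2}\gamma\Big)=\frac{2CE}{kb}\le2^{-i-1}E
\]
for large $C_0$. This proves \eqref{eq:ph2} for $i+1$.

\smallskip\noindent\emph{Accuracy.} The output $\hat u$ satisfies $M_1(\hat u)\lap2E$. Let $d=\dist_\K(G\hat u+g)$. This is the maximum of $\ip y{G\hat u+g}$ over $y\in\Kd$ with $\|y\|\le1$. Testing with $\lambda^\circ+y$ and using \eqref{eq:S1} gives $d\lap2E$. Taking $\lambda=0$ in \eqref{eq:extra} gives $F(\hat u)\lap F^*+2RE$. In the other direction, $F(\hat u)\ge\Lag(\hat u,\lambda^\circ)-\|\lambda^\circ\|d\gap F^*-2RE$. So $\hat u$ is w.h.p.\ an $\epsilon$-primal solution, provided $C_0>2R$.

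\smallskip\noindent\emph{Count.} Each ceiling at most doubles its argument. The number of inner steps is therefore at most
\[
2C_0\sum_{i<I}\frac{2^i}{1+\sigma2^i}+\frac{4C_0}{\sigma+\delta}\le8C_0T_\sigma(1/\delta),
\]
by comparison with the integral defining $T_\sigma$. Minimality of $I$ gives $\delta(\sigma+\delta)^2\ge\epsilon/(8C_0)$. Put $x=(32C_0/\epsilon)^{1/3}$. If $\delta\ge\sigma$, then $1/\delta\le x$. Otherwise $\sigma/\delta\le(\sigma x)^3$. In both cases $T_\sigma(1/\delta)\le3T_\sigma(x)$, which proves the bound.
\end{proof}

\subsection{Can any first order method do better?}

The answer is no. Part (P) says that an accurate output must be close to $u^\circ$. We now show that the span of the queries can approach $u^\circ$ only gradually.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:ass}. There are constants $c_1,\epsilon_0>0$, depending only on $\alpha,\omega,\tau$ and the type of $\K$, with the following property. For every $\sigma\in[0,1]$, every $\epsilon\in(0,\epsilon_0]$ and every method with $T\le c_1T_\sigma(\epsilon^{-1/3})$ rounds, the probability that the output is an $\epsilon$-primal solution tends to zero as $n\to\infty$.
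\end{theorem}

\begin{proof}
Query the output $u$ in an extra round, so that $u\in\V_{T+1}$. Then build the reference point. For $t\le T+1$ put
\[
a_t=\dist_{\V_t}(u^\circ),\qquad b_t=\dist_{\Y_t}(\mu^\circ).
\]
We claim that
\begin{equation}\label{eq:rec}
a_{t+1}\gap\frac{\sqrt f}\beta\,\frac{b_t}{1+Cb_t}\quad(0\le t\le T),\qquad
b_t\gap\frac{\sqrt{\bar\alpha}}\chi\,\frac{a_t}{1+Ca_t}\quad(1\le t\le T).
\end{equation}

\smallskip\noindent\emph{The part of $u^\circ$ not yet seen.} Fix $t$. For a deterministic coefficient vector $z$, define
\[
X^1_z=-q-\sum_{s\le t}z_s\xi_s,\qquad X_z=X^1_z-\sum_{s>t}z_s\xi_s,\qquad b_z^2=\sum_{s>t}z_s^2,
\]
and
\[
e_z=\phi(X_z)-\bar\phi_{b_z}(X^1_z),\qquad\text{where }\ \bar\phi_b(x)=\E\phi(x+bN).
\]
Condition on everything up to the choice of $v_{t+1}$. The vectors $\xi_s$ with $s>t$ remain independent standard Gaussians. So the coordinates of $e_z$ are independent, centered and bounded. For each $s\le t+1$, the product $\ip{e_z}{v_s}$ therefore has second moment at most $C/n$.

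For fixed $J$, the map $z\mapsto e_z$ is w.h.p.\ Lipschitz with a constant independent of $n$. A finite net then shows that $\ip{e_z}{v_s}\to0$ in probability, uniformly over bounded $z$. We may thus substitute the random coefficients $z_s=\ip{\mu^\circ}{y_s}$. For them $X_z=X^\circ$ and $b_z=b_t$. The resulting vector $e$ satisfies $\Pi_{\V_{t+1}}e\approx0$. By Lemmas \ref{lem:innov}(b) and \ref{lem:ref},
\[
\ip e{u^\circ}\approx\|e\|^2\approx\E\operatorname{Var}\big(\phi(Z)\mid Z^1\big).
\]
Here $Z=Z^1+b_tN$, and $Z^1$ is a centered Gaussian variable, independent of $N$, of variance $1+\|\mu^\circ\|^2-b_t^2\ge1$. It follows that $a_{t+1}\gap\|e\|$.

Let $Z'$ be a conditionally independent copy of $Z$ given $Z^1$. Projecting onto $N$ and integrating by parts, we get
\[
\E\operatorname{Var}(\phi(Z)\mid Z^1)\ge b_t^2\,\E\big(\E[\phi'(Z)\mid Z^1]\big)^2=\frac{b_t^2}{\beta^2}\,\Prob(|Z|\le\beta,\ |Z'|\le\beta).
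\]
The last probability is $\gap f^2$ by Jensen's inequality. It is also $\gap f-Cb_t$. Indeed, $Z^1$ has a bounded density, so one of the points $\pm\beta$ separates $Z$ from $Z'$ with probability at most $Cb_t$. Since $f\ge\bar\alpha$, these two bounds imply that the probability is $\gap f/(1+Cb_t)^2$. This proves the first inequality in \eqref{eq:rec}.

\smallskip\noindent\emph{The part of $\mu^\circ$ not yet seen.} Repeat the argument on the rows of $G$, with the function $y\mapsto[y]_{\Kd}/\chi$ in place of $\phi$ and $Y(u^\circ)$ in place of $X^\circ$. Extend $e$ by zero on the rows of $W$. The space $\Y_t$ is chosen before the vectors $\zeta_s$ with $s>t$ are drawn, and these contribute variance $a_t^2$. The coordinates of $e_z$ now have bounded variance, which is all the argument needs. We obtain $b_t\gap\|e\|$.

For equalities, $\|e\|^2\approx\alpha a_t^2/\chi^2$. For inequalities,
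\[
\|e\|^2\gap\frac{\alpha a_t^2}{\chi^2}\,\Prob(Z>0,\ Z'>0),
\]
where $Z,Z'$ are centered Gaussians with correlation $\varrho=1-a_t^2/(\tau^2+\|u^\circ\|^2)\in[0,1]$. This probability equals $\frac12-\frac1{2\pi}\arccos\varrho$, which is $\gap\max\{\frac14,\frac12-Ca_t\}$. The second inequality in \eqref{eq:rec} follows in both cases.

\smallskip\noindent\emph{Solving the recursion.} The maps in \eqref{eq:rec} are increasing and continuous, and they are affine in the reciprocals of their arguments. Their composition multiplies $1/a_t$ by
\[
\frac{\beta\chi}{\sqrt{f\bar\alpha}}=\sqrt{1+\frac{\omega\kappa}{\bar\alpha}}\le1+C\sigma
\]
and adds at most $C$. Since $b_0\approx\sqrt\ell\ge c$, we obtain $a_t\gap1/h_t$, where $h_1=C$ and $h_{t+1}=(1+C\sigma)h_t+C$. For $\sigma>0$ this gives $1+\sigma h_t=(1+C\sigma)^t$, and for $\sigma=0$ it gives $h_t=Ct$. In both cases $T_\sigma(h_t)\le Ct$.

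Now $\|u-u^\circ\|\ge a_{T+1}$. The multiplier $\tilde\lambda$ of (P) has norm $\lap C$, so
\[
F(u)-F^*+C\dist_\K(Gu+g)\gap\Lag(u,\tilde\lambda)-F^*\gap c\,h_{T+1}^{-3}.
\]
If the success probability does not tend to zero, then $h_{T+1}\ge c\epsilon^{-1/3}$. Hence $T+1\ge cT_\sigma(\epsilon^{-1/3})$. Since $T_\sigma(\epsilon^{-1/3})\ge\log(1+\epsilon^{-1/3})$, the term $1$ can be absorbed when $\epsilon\le\epsilon_0$. This contradicts the bound on $T$ if $c_1$ is small.
\end{proof}

\section{Comparison with the worst-case estimates}

Theorems \ref{th:upper} and \ref{th:lower} give the following numbers of products. The worst-case column lists the estimates of \cite{NP}, and in the last two rows $\sigma>0$ is fixed.

\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Worst-case estimate & Random instances\\
\hline
LP & $O(\epsilon^{-1})$ & $\Theta(\epsilon^{-1/3})$\\
QP with singular Hessian & $O(\epsilon^{-1})$ & $\Theta(\log(1/\epsilon))$\\
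Strongly convex QP & $O(\epsilon^{-1/2}\log(1/\epsilon))$ & $\Theta(\log(1/\epsilon))$\\
\hline
\end{tabular}
\end{center}

The proofs show why LP and QP differ. At the reference point about $fn$ variables are free and about $\bar\alpha n$ constraints are active. The surplus $f-\bar\alpha=\omega\kappa$ is of order $\sigma$, and it sets the linear rate. For an LP the surplus vanishes. Progress then comes from the bounds that change status, and this produces the exponent $1/3$.

The bounds do not depend on the dimension and hold for all but a vanishing fraction of instances. This is in line with the stable iteration counts reported in \cite{NP}. The upper bound is proved for the schedule \textbf{RAL}, not for the constant-penalty schemes tested there, and we have not optimized $C_0$ or run experiments. The accuracy is fixed before $n\to\infty$. Accuracies that shrink with $n$, and matrices that are not Gaussian, are not covered by our proofs.

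\end{document}
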